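\documentclass[envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\net}{\mathcal{N}}
\newcommand{\Ptime}{\mathsf{P}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\src}{src}
\newcommand{\problembox}[3]{%
  \par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{\emph{#1}\\
  \textbf{Input:} #2\\
  \textbf{Question:} #3}}\par\medskip}

\begin{document}

\title{A Short Proof for Liveness in Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit \emph{Liveness Verification} for broadcast networks, systems of identical finite-state clients in which any client may ignore any message.
Chini, Meyer, and Saivasan showed that the problem is $\Ptime$-complete.
We give a short and self-contained proof that works directly on the client automaton.
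It rests on one lemma, which describes the sets of transitions that a computation can repeat forever.
To realize such a set, we cover it by cycles, put one client on every position of every cycle, and advance all these clients by one position per round.
Changing a single condition in the lemma also yields the $\Ptime$-completeness of \emph{Fair Liveness Verification}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A parameterized system has to be correct no matter how many clients take part in it.
In a broadcast network~\cite{DSZ10,DSTZ12}, all clients run the same finite automaton.
At each step one of them sends a message, and an arbitrary subset of those able to receive it do so.
Safety is easy in this model: the states that some client can reach are computed by a simple saturation~\cite{DSTZ12}.

Liveness verification asks for an infinite computation in which some client is in a final state infinitely often.
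The problem goes back to Delzanno, Sangnier, and Zavattaro~\cite{DSZ10}, who solved it with Petri nets.
Chini, Meyer, and Saivasan~\cite{CMS19} proved it $\Ptime$-complete.
Their upper bound has four stages.
They define an exponential graph whose vertices are tuples of sets of states.
They simulate its cycles in the network, with a number of clients exponential in the length of the cycle.
They bring its paths into a normal form.
Finally, they detect normal-form cycles by nesting constrained forward and backward closures inside a greatest fixed point.

Our contribution is a proof of the same theorem that needs none of these stages.
The algorithm keeps the client transitions that leave a reachable state.
It then repeatedly deletes transitions that lie on no cycle, and receives for which no matching send is left.
We show that the survivors are exactly the transitions that can be taken infinitely often.

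The only real difficulty is that clients following cycles could block each other, each waiting for a message that nobody is ready to send.
This cannot happen if \emph{every} position of every cycle holds a client, since then every send is ready.
One send serves any number of receivers, including none, so all these clients can advance by exactly one position.
Afterwards every position is occupied again.
There is no need to count messages or to solve equations.

The proof is given in Section~\ref{sec:liveness}.
It covers the problem as defined in~\cite{CMS19}, and also the variant in which the witnessing client has to keep moving.
The upper bound uses no external result, and the lower bound uses only the $\Ptime$-completeness of path systems~\cite{Cook74}.
In Section~\ref{sec:fair}, the same argument gives the theorem of~\cite{CMS19} on fair liveness, without the instrumented network used there.

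\subsubsection*{Related Work}

The closest work is a second paper by Chini, Meyer, and Saivasan~\cite{CMS19b}, on a leader and contributors that communicate through shared memory.
It splits a live computation into a prefix and a saturated cycle, and links the two by interfaces.
Saturated cycles are characterized by \emph{stable SCC decompositions}, in which the components write the symbols they intend to read, and these are found by a fixed-point iteration.
Our stable sets and our deletion procedure are the broadcast counterparts of that idea, and we borrow the name.
We characterize infinite computations directly, so saturated cycles, interfaces, and decompositions do not appear.

Spreading processes along cycles so that a configuration recurs up to a permutation is also a known device.
It is used for rendezvous systems by German and Sistla~\cite{GS92} and in the pseudo-cycles of Aminof et al.~\cite{ARSZ15}.
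There the numbers of matching actions must be balanced, which leads to linear programming.
Bertrand, Fournier, and Sangnier~\cite{BFS14} treat parity objectives in a game version of broadcast networks.
They go through vector addition systems and the cycle detection of Kosaraju and Sullivan~\cite{KS88}, which again relies on linear programming.
What we add is the observation that a broadcast network can run \emph{any} cover of a stable set by cycles, with one client per position, and that this is all the theorem needs.

Lemma~\ref{lem:cover} on reachable states and the $\Ptime$-hardness are due to Delzanno et al.~\cite{DSTZ12}; see also~\cite{BBM21} for the former.
We include proofs of both.

\section{Broadcast Networks}
\label{sec:networks}

We use the model of~\cite{CMS19}.
A \emph{broadcast network} $\net=(D,P)$ consists of a finite set $D$ of messages and a finite automaton $P=(Q,I,\delta)$ with initial states $I\subseteq Q$ and \emph{transitions}
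\[
  \delta\subseteq Q\times\{\,{!a},{?a}\mid a\in D\,\}\times Q .
\]
A transition $t=(q,\mathit{op},q')$ has source $\src(t)=q$ and target $q'$.
It \emph{sends} $a$ if $\mathit{op}={!a}$ and \emph{receives} $a$ if $\mathit{op}={?a}$.
A \emph{cycle in} $T\subseteq\delta$ is a sequence $t_0\dots t_{\ell-1}$ of $\ell\geq 1$ transitions from $T$ such that the target of each $t_j$ is the source of $t_{(j+1)\bmod \ell}$.
States and transitions may repeat along a cycle.

A \emph{configuration} is a tuple $c\in Q^k$ for some $k\in\mathbb{N}$, where $c[i]$ is the state of client $i$.
It is \emph{initial} if $c\in I^k$.
In a \emph{step} $c\to c'$, one client takes a transition sending some message $a$, and zero or more other clients each take a transition receiving $a$.
These clients \emph{move}, each from the source to the target of its transition.
The remaining clients are \emph{idle} and keep their states.
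The choice of clients and transitions is part of the step.

A \emph{computation} is a finite or infinite sequence $\pi=c_0\to c_1\to\cdots$ of steps, so its number of clients is finite and fixed.
It is \emph{initialized} if $c_0$ is initial.
The configurations on initialized computations, and the states occurring in them, are \emph{reachable}.
We write $R\subseteq Q$ for the set of reachable states.

Fix a set $F\subseteq Q$ of final states.
For an infinite computation $\pi$, let $\Inf(\pi)$ be the set of clients that move infinitely often, and let $\Fin(\pi)$ be the set of clients $i$ with $c_j[i]\in F$ for infinitely many $j$.
Finally, $\Rec(\pi)\subseteq\delta$ is the set of transitions that are taken in infinitely many steps of $\pi$.

\section{Liveness}
\label{sec:liveness}

We consider the following decision problem.

\problembox{Liveness Verification}
{A broadcast network $\net$ and a set $F$ of its states.}
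{Does some initialized infinite computation $\pi$ satisfy $\Fin(\pi)\neq\emptyset$?}

This definition, taken from~\cite{CMS19}, accepts a client that rests in $F$ forever while others move.
We also treat the \emph{active variant}, which asks for $\Inf(\pi)\cap\Fin(\pi)\neq\emptyset$.
Completeness refers to logarithmic-space reductions.

\begin{theorem}
\label{thm:main}
Liveness Verification is $\Ptime$-complete, and so is its active variant.
\end{theorem}

We begin with the known facts on reachable states.
They can be computed efficiently, and we may place as many clients on them as we like.

\begin{lemma}
\label{lem:cover}
\textup{(a)} For all $q_1,\dots,q_m\in R$, not necessarily distinct, some reachable configuration has $m$ distinct clients in the states $q_1,\dots,q_m$.

\textup{(b)} $R$ is the least set $S\supseteq I$ closed under the following rule:
if $t\in\delta$ sends or receives $a$, $\src(t)\in S$, and some transition with source in $S$ sends $a$, then the target of $t$ is in $S$.
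In particular, $R$ is computable in polynomial time.
\end{lemma}

\begin{proof}
(a) Take one initialized computation reaching each $q_i$.
Run them one after the other on disjoint groups of clients, with the other groups idle.

(b) Let $S$ be the least closed set.
In a step from a configuration over $S$, the rule applies to every transition taken, with the sender providing the last premise.
So $R\subseteq S$ by induction.
Conversely, $R$ contains $I$ and is closed under the rule.
Indeed, a send needs only a client in $\src(t)$.
For a receive, (a) provides a client in $\src(t)$ together with a second client that can send $a$.
Hence $S\subseteq R$.
To compute $S$, start from $I$ and apply the rule to add a new state as long as possible, which happens at most $|Q|$ times.
\qed
\end{proof}

We turn to infinite computations.
Call a set $T\subseteq\delta$ \emph{stable} if every $t\in T$ satisfies three conditions:
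\begin{description}
\item[(S1)] $\src(t)\in R$;
\item[(S2)] $t$ lies on a cycle in $T$;
\item[(S3)] if $t$ receives $a$, then some transition in $T$ sends $a$.
\end{description}
The next lemma is the core of the proof.

\begin{lemma}
\label{lem:stable}
A set $T\subseteq\delta$ equals $\Rec(\pi)$ for some initialized infinite computation $\pi$ if and only if $T$ is non-empty and stable.
\end{lemma}

\begin{proof}
Let $T=\Rec(\pi)$.
This set is non-empty because $\delta$ is finite.
Consider $t\in T$.
Condition (S1) holds since $\pi$ is initialized.
As there are finitely many clients, one of them takes $t$ infinitely often.
From some point on, $\pi$ uses only transitions from $T$.
After that point, the moves of this client from one use of $t$ up to, but excluding, a later use form a cycle in $T$.
This gives (S2).
If $t$ receives $a$, then $a$ is sent infinitely often, so one of the finitely many transitions sending $a$ is in $T$.
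This gives (S3).

Conversely, let $T$ be non-empty and stable.
By (S2), we can fix finitely many cycles in $T$ that together contain all of $T$.
For each of these cycles $t_0\dots t_{\ell-1}$ and each position $j\in\{0,\dots,\ell-1\}$, we bring a separate client to $\src(t_j)$ and call it a \emph{runner}.
By (S1) and Lemma~\ref{lem:cover}(a), a finite initialized computation achieves this.
All other clients stay idle from now on.

We continue in rounds $r=0,1,2,\dots$
In round $r$, the runner that started at position $j$ of $t_0\dots t_{\ell-1}$ is assigned the transition $t_{(j+r)\bmod\ell}$.
A shift by $r$ permutes the positions of each cycle, so in every round the set of assigned transitions is exactly $T$.
The round is executed as follows.
\begin{quote}
The runners that are assigned a send perform it, one after the other.
A runner that is assigned a receive of $a$ joins the first of these steps in which $a$ is sent.
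\end{quote}
Such a step exists by (S3), so each runner moves exactly once in the round.
If it begins the round in the source of its assigned transition, it is still there when its step comes, and it ends the round in the source of its next transition.
By induction on $r$, all rounds can be executed.
Each of them uses exactly the transitions in $T\neq\emptyset$.
The resulting computation $\pi$ is therefore infinite, and $\Rec(\pi)=T$.
\qed
\end{proof}

There may be exponentially many stable sets, but we only need the largest.

\begin{lemma}
\label{lem:delete}
There is a stable set $T^*$ that contains all stable sets, and it is computable in polynomial time.
\end{lemma}

\begin{proof}
Compute $R$ and set $T=\delta$.
While some $t\in T$ violates (S1), (S2), or (S3) with respect to the current $T$, delete it.
There are at most $|\delta|$ deletions, and each test takes polynomial time, as (S2) only asks for a path in $T$ from the target of $t$ to its source.
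The final set $T^*$ is stable.
Now let $U$ be any stable set.
As long as $U\subseteq T$, the members of $U$ satisfy the three conditions also with respect to $T$.
So none of them is ever deleted, and $U\subseteq T^*$.
\qed
\end{proof}

It remains to read off the answer from $R$ and $T^*$.

\begin{proof}[of Theorem~\ref{thm:main}]
With $\pi$ ranging over the initialized infinite computations, we claim that
\begin{align}
\exists\pi:\ \Fin(\pi)\neq\emptyset
  &\iff T^*\neq\emptyset\ \text{ and }\ R\cap F\neq\emptyset,
  \label{eq:plain}\\
\exists\pi:\ \Inf(\pi)\cap\Fin(\pi)\neq\emptyset
  &\iff \src(t)\in F\ \text{ for some } t\in T^*.
  \label{eq:active}
\end{align}
By Lemmas~\ref{lem:cover} and~\ref{lem:delete}, this puts both problems in $\Ptime$.

From left to right, Lemmas~\ref{lem:stable} and~\ref{lem:delete} give $\emptyset\neq\Rec(\pi)\subseteq T^*$.
A client in $\Fin(\pi)$ shows that a final state is reachable.
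If this client is also in $\Inf(\pi)$, it infinitely often takes a transition with source in $F$, and one such transition is in $\Rec(\pi)$.

From right to left, Lemma~\ref{lem:stable} gives a computation $\pi$ with $\Rec(\pi)=T^*$.
For~\eqref{eq:plain}, add a separate group of clients that first brings one of its members to $F$ and then stays idle while $\pi$ runs.
For~\eqref{eq:active}, some client takes $t$ infinitely often in $\pi$, and it belongs to $\Inf(\pi)\cap\Fin(\pi)$.

For hardness, we reduce from \emph{Path System Accessibility}, which is $\Ptime$-complete~\cite{Cook74}.
An instance consists of a finite set $X$, axioms $A\subseteq X$, rules $H\subseteq X^3$, and a goal $g\in X$.
The question is whether $g$ belongs to the least set $Y\supseteq A$ such that $x,y\in Y$ and $(x,y,z)\in H$ imply $z\in Y$.
In logarithmic space, we construct the instance with $Q=D=X$, $I=A$, $F=\{g\}$, and
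\[
  \delta=\{(x,{!x},x)\mid x\in X\}\cup\{(x,{?y},z)\mid (x,y,z)\in H\}.
\]
Lemma~\ref{lem:cover}(b) gives $R=Y$.
If $g\notin Y$, no client ever visits $F$.
If $g\in Y$, a client can reach $g$ and then send $g$ forever while all others are idle.
So both problems have a positive answer exactly when $g\in Y$.
\qed
\end{proof}

\section{Fair Liveness}
\label{sec:fair}

An infinite computation $\pi$ is \emph{fair} if $\Inf(\pi)\subseteq\Fin(\pi)$.
The second problem of~\cite{CMS19} asks whether such a computation exists.

\problembox{Fair Liveness Verification}
{A broadcast network $\net$ and a set $F$ of its states.}
{Is some initialized infinite computation fair?}

\begin{theorem}
\label{thm:fair}
Fair Liveness Verification is $\Ptime$-complete.
\end{theorem}

A runner traverses its whole cycle again and again, so it suffices to route the cycles through $F$.
Call $T\subseteq\delta$ \emph{$F$-stable} if every $t\in T$ satisfies (S1), (S3), and
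\begin{description}
\item[(S2$'$)] $t$ lies on a cycle in $T$ that passes through a state of $F$.
\end{description}

\begin{lemma}
\label{lem:fair}
A set $T\subseteq\delta$ equals $\Rec(\pi)$ for some fair initialized infinite computation $\pi$ if and only if $T$ is non-empty and $F$-stable.
\end{lemma}

\begin{proof}
We follow the proof of Lemma~\ref{lem:stable}.
In the first direction, the client that takes $t$ infinitely often is in $\Inf(\pi)$ and hence in $\Fin(\pi)$.
We can thus choose its two uses of $t$ with a visit to $F$ in between, which gives (S2$'$).
In the second direction, we use (S2$'$) to fix only cycles that pass through $F$.
The clients in $\Inf(\pi)$ are exactly the runners, and each of them visits $F$ on every traversal of its cycle.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fair}]
Condition (S2$'$) holds for $t=(q,\mathit{op},q')\in T$ if and only if there is an $f\in F$ with possibly empty paths in $T$ from $q'$ to $f$ and from $f$ to $q$.
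This can be tested in polynomial time, and it remains true when $T$ grows.
Hence the procedure of Lemma~\ref{lem:delete}, with (S2$'$) in place of (S2), computes the largest $F$-stable set in polynomial time.
By Lemma~\ref{lem:fair}, the instance is positive if and only if this set is non-empty.

For hardness, we reuse the reduction from Theorem~\ref{thm:main}.
If $g\in Y$, the computation given there is fair.
If $g\notin Y$, every initialized infinite computation has $\Inf(\pi)\neq\emptyset$ and $\Fin(\pi)=\emptyset$, so none is fair.
\qed
\end{proof}

\end{document}
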